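\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Lap}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Consensus Criterion for Continuous-time Opinion Dynamics on Interdependent Topics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ye, Trinh, Lim, Anderson and Ahn found a necessary and sufficient eigenvalue condition for consensus in a continuous-time model of opinions on logically interdependent topics. Their theorem concerns a fixed directed network with no stubborn individuals, and a common logic matrix that has a semi-simple eigenvalue at $1$ and whose other eigenvalues have real part less than $1$. We give a short proof of the full theorem, including exponential convergence and the formula for the limit. When zero is a simple eigenvalue of the Laplacian, as the condition implies, the Cayley--Hamilton theorem shows that each individual behaves like the last member of a chain whose weights are the other Laplacian eigenvalues. Convergence then passes down the chain one link at a time. Necessity follows from one scalar differential equation. The proof uses no Jordan or Schur form, no Kronecker product and no result from graph theory. Together with a classical connectivity argument, the same chain gives the consensus theorem for those authors' second model.
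\end{abstract}

\noindent\textit{Key words:} opinion dynamics; consensus; networked systems; Cayley--Hamilton theorem

\section{Introduction}

Models of opinion dynamics describe how individuals revise their views under the influence of their neighbours, and a basic question is whether the views eventually agree. In the averaging models of DeGroot \cite{degroot} and Abelson \cite{abelson}, a single topic is discussed; see \cite{tutorial} for a survey. The discrete-time model of \cite{parsegov,friedkin} treats several topics at once, with a matrix recording how they depend on one another.

Ye, Trinh, Lim, Anderson and Ahn \cite{ye} introduced two continuous-time counterparts, called Model 1 and Model 2. Their main theorem \cite[Theorem 2]{ye} concerns Model 1 with no stubborn individuals and a logic matrix under which an isolated individual's opinions converge. It characterises consensus by a joint condition on the eigenvalues of the Laplacian and the logic matrix, and it identifies the final opinions. The proof uses the spectrum of a Kronecker product, the Jordan forms of both matrices, and the spectral characterisation of graphs with a directed spanning tree. Necessity is obtained by a case analysis.

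Model 1 is also a network of identical linear systems, so the mode-by-mode analysis of Pecora and Carroll \cite{pecora} and Fax and Murray \cite{fax} applies. The shortest earlier route to the theorem that we know comes from this literature. The eigenvalue condition is a special case of a criterion proved by Xia and Scardovi \cite[Theorem 1]{xia}, and the limit can be obtained from an argument of Tuna \cite[proof of Theorem 1]{tuna}. Both arguments triangularise the Laplacian, or a reduction of it, and lift that change of basis to the whole network with a Kronecker product.

\subsection{Contributions of This Paper}

We prove \cite[Theorem 2]{ye}, under its original hypotheses, without such a change of basis. For sufficiency, we apply the factors $I-\Lap^\top/\lambda_i$ one after another to a coordinate vector, where the $\lambda_i$ are the nonzero eigenvalues of the Laplacian $\Lap$. This gives $n$ weighted sums of opinions which obey Model 1 on a directed chain. One end of the chain is the opinion of the chosen individual, and the other end evolves in isolation. A single induction then gives convergence, its exponential speed and the limit. The only property of $\Lap$ used is that its rows sum to zero.

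The algebraic device is known. Putzer \cite{putzer} used partial products of the characteristic polynomial to avoid the Jordan form in linear differential equations. Fill \cite{fill} used the normalised partial products to link a Markov chain to a pure birth chain, and the same factors appear in finite-time averaging \cite{kibangou}. Our contribution is to use this device to obtain the consensus theorem and its limit formula in one step. The necessity argument is the usual test of a single mode, arranged so that no cases arise.

Section~\ref{sec:background} sets up the models. Section~\ref{sec:model1} proves the main theorem. Section~\ref{sec:model2} treats Model 2 and compares the proofs. Section~\ref{sec:example} gives an example, and Section~\ref{sec:conclusions} concludes.

\section{Background and Formal Problem Statement}\label{sec:background}

We write $\one$ for the vector of ones, $e_j$ for the $j$th coordinate vector, and $I$ for an identity matrix. The symbol $^\top$ denotes transposition without conjugation. A linear map of a finite-dimensional space is \emph{Hurwitz} if all its eigenvalues have negative real part. A function $f$ converges \emph{exponentially fast} to $f^*$ if $\|f(t)-f^*\|\le ce^{-\alpha t}$ for some $c,\alpha>0$ and all $t\ge0$.

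The main proof takes two textbook facts as given.
\begin{enumerate}
\item[(F1)] If an $n\times n$ matrix $M$ has eigenvalues $\lambda_1,\dots,\lambda_n$, listed with algebraic multiplicity, then $\prod_{i=1}^n(M-\lambda_iI)=0$. This is the Cayley--Hamilton theorem \cite[Section 2.4]{horn}.
\item[(F2)] If $F$ is Hurwitz, then $e^{Ft}\to0$ exponentially fast. This can be read off from Putzer's formula \cite{putzer}, so it too needs no canonical form.
\end{enumerate}

\begin{lemma}\label{lem:input}
If $F$ is Hurwitz and the continuous function $g$ tends to zero exponentially fast, then so does every solution of $\dot z=Fz+g$.
\end{lemma}

\begin{proof}
Choose $c,\alpha>0$ such that $\|e^{Ft}\|$ and $\|g(t)\|$ are both at most $ce^{-\alpha t}$. Then $z(t)=e^{Ft}z(0)+\int_0^te^{F(t-\tau)}g(\tau)\,d\tau$ has norm at most $(c\|z(0)\|+c^2t)e^{-\alpha t}$.
\end{proof}

\subsection{Graph Notation}

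The individuals $1,\dots,n$ are the nodes of a fixed directed graph $\mathcal G$ with weights $a_{ij}\ge0$, where $a_{ii}=0$. If $a_{ij}>0$, there is an edge from $j$ to $i$, and $j$ is called a \emph{neighbour} of $i$. A \emph{root} is a node from which every node can be reached along a directed path. Having a root is the same as having a directed spanning tree.

The Laplacian $\Lap$ has entries $l_{ii}=\sum_ja_{ij}$ and $l_{ij}=-a_{ij}$ for $j\ne i$, so that $\Lap\one=0$. We list its eigenvalues with algebraic multiplicity as $\lambda_1=0,\lambda_2,\dots,\lambda_n$. No connectivity is assumed, so zero may occur more than once.

\subsection{Opinion Dynamics Models and Problem Statement}

Individual $i$ holds a vector $x_i(t)\in\mathbb R^d$ of opinions on $d$ topics. All individuals share a logic matrix $C\in\mathbb R^{d\times d}$. When nobody is stubborn, the models of \cite{ye} are
\begin{align*}
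\text{Model 1:}\qquad \dot x_i&=(C-I)x_i+\sum_ja_{ij}\,C(x_j-x_i),\\
\text{Model 2:}\qquad \dot x_i&=(C-I)x_i+\sum_ja_{ij}\,(x_j-x_i).
\end{align*}
In terms of the $d\times n$ matrix $X=[x_1,\dots,x_n]$, these are respectively
\begin{align}
\dot X&=(C-I)X-CX\Lap^\top,\label{eq:model1}\\
\dot X&=(C-I)X-X\Lap^\top.\label{eq:model2}
\end{align}
A solution \emph{reaches consensus} if $x_i(t)-x_j(t)\to0$ for all $i,j$. The problem is to decide when every solution reaches consensus, and to find the limit.

\subsection{The Logic Matrix}

Let $\mu_1,\dots,\mu_d$ be the eigenvalues of $C$, with algebraic multiplicity.

\begin{assumption}\label{assm}
For some $p\ge1$, the eigenvalue $\mu_1=\dots=\mu_p=1$ is semi-simple, and $\re\mu_k<1$ for all $k>p$.
\end{assumption}

Semi-simplicity means that $\mathbb R^d$ is the direct sum of the kernel and the range of $C-I$. Let $\zeta_1,\dots,\zeta_p$ be a basis of the kernel. Let $\xi_1^\top,\dots,\xi_p^\top$ be the dual left eigenvectors, which vanish on the range and satisfy $\xi_r^\top\zeta_s=\delta_{rs}$. Put
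\[
P=\sum_{r=1}^p\zeta_r\xi_r^\top .
\]
Then $CP=PC=P^2=P$, and $P$ fixes every vector in $\ker(C-I)$. The role of the assumption is to make an isolated individual's opinions converge.

\begin{lemma}\label{lem:isolated}
Under Assumption~\ref{assm}, every solution of $\dot y=(C-I)y$ converges exponentially fast to $Py(0)$.
\end{lemma}

\begin{proof}
The subspace $\ker P$ is invariant under $C-I$ and meets $\ker(C-I)$ only in $0$. Hence $C-I$ is Hurwitz on it. The function $y(t)-Py(0)$ solves the same equation as $y$ and starts in $\ker P$, so (F2) applies.
\end{proof}

\begin{remark}
Assumption 1 of \cite{ye} also asks that $C$ have a nonnegative diagonal, which we do not need. It writes the normalisation only as $\xi_r^\top\zeta_r=1$, but the choice of dual bases is implicit in the limit formula \eqref{eq:limit} below. Indeed, if everyone starts at $\zeta_s$ then everyone stays there, and the formula reads $\zeta_s=\sum_r(\xi_r^\top\zeta_s)\zeta_r$. This choice places no restriction on $C$.
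\end{remark}

\section{Consensus in Networks with Model 1}\label{sec:model1}

We now state and prove the main theorem of \cite{ye}.

\begin{theorem}[{\cite[Theorem 2]{ye}}]\label{thm:main}
Let $C$ satisfy Assumption~\ref{assm}, and let $\mathcal G$ be arbitrary. Every solution of \eqref{eq:model1} reaches consensus if and only if
\begin{equation}\label{eq:cond}
\re\big((1-\lambda_i)\mu_k\big)<1\qquad\text{for all } i\in\{2,\dots,n\},\ k\in\{1,\dots,d\}.
\end{equation}
If \eqref{eq:cond} holds, there is a unique vector $\gamma$ with $\Lap^\top\gamma=0$ and $\one^\top\gamma=1$, and every $x_j(t)$ converges exponentially fast to
\begin{equation}\label{eq:limit}
x^*=PX(0)\gamma=\Big(\sum_{r=1}^p\zeta_r\xi_r^\top\Big)\sum_{l=1}^n\gamma_l\,x_l(0).
\end{equation}
If \eqref{eq:cond} fails, the initial conditions that lead to consensus lie in a proper subspace of $\mathbb R^{d\times n}$.
\end{theorem}

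\begin{proof}
\emph{Sufficiency and the limit.} Taking $k=1$ in \eqref{eq:cond} shows that $\lambda_2,\dots,\lambda_n$ are nonzero. Fix an individual $j$ and define
\begin{equation}\label{eq:u}
u_1=e_j,\qquad u_i=\big(I-\Lap^\top/\lambda_i\big)u_{i-1}\quad(i=2,\dots,n).
\end{equation}
Then $\one^\top u_n=1$ because $\one^\top\Lap^\top=0$, and $\Lap^\top u_n=0$ by (F1). Since the eigenvalue $0$ is simple, only one vector has these two properties. So $\gamma$ exists, is unique (hence real), and equals $u_n$ for every choice of $j$.

Put $y_i=Xu_i$, so that $y_1=x_j$ and $y_n=X\gamma$. By \eqref{eq:u} we have $\Lap^\top u_{i-1}=\lambda_i(u_{i-1}-u_i)$. Multiplying \eqref{eq:model1} on the right by $u_n$ and by $u_{i-1}$ therefore gives
\begin{equation}\label{eq:chain}
\dot y_n=(C-I)y_n,\qquad
\dot y_{i-1}=(C-I)y_{i-1}+\lambda_iC(y_i-y_{i-1})\quad(i=2,\dots,n).
\end{equation}
Let $z_i=y_i-x^*$. By Lemma~\ref{lem:isolated}, $z_n\to0$ exponentially fast. Since $Cx^*=x^*$,
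\begin{equation}\label{eq:error}
\dot z_{i-1}=\big((1-\lambda_i)C-I\big)z_{i-1}+\lambda_iCz_i ,
\end{equation}
and \eqref{eq:cond} says that $(1-\lambda_i)C-I$ is Hurwitz. By Lemma~\ref{lem:input}, exponential decay passes from $z_i$ to $z_{i-1}$, and so down to $z_1=x_j-x^*$.

\emph{Necessity.} Suppose that \eqref{eq:cond} fails for the pair $i\ge2$, $k$. The matrix $\Lap^\top$ maps $\mathbb C^n$ into the hyperplane $H=\{u:\one^\top u=0\}$. It thus acts as zero on the line $\mathbb C^n/H$, which leaves $\lambda_2,\dots,\lambda_n$ as its eigenvalues on $H$. Choose nonzero $u\in H$ and $w\in\mathbb C^d$ with $\Lap^\top u=\lambda_iu$ and $w^\top C=\mu_kw^\top$. By \eqref{eq:model1}, the scalar $\sigma=w^\top Xu$ satisfies
\[
\dot\sigma=\big((1-\lambda_i)\mu_k-1\big)\sigma ,
\]
so $|\sigma(t)|\ge|\sigma(0)|$ for all $t\ge0$. But $u\in H$ gives $\sigma=\sum_l(e_l^\top u)\,w^\top(x_l-x_1)$, which tends to zero if consensus is reached. Consensus therefore requires $w^\top X(0)u=0$. As $w$ and $u$ are nonzero, this equation defines a proper subspace of $\mathbb R^{d\times n}$.
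\end{proof}

\begin{remark}
The system \eqref{eq:chain} is Model 1 on a directed chain, with possibly complex weights. Member $n$ listens to nobody, and member $i-1$ listens only to member $i$, with weight $\lambda_i$. Condition \eqref{eq:cond} says that each link of this chain is stable.
\end{remark}

\begin{remark}
The signs of the $a_{ij}$ were not used. Theorem~\ref{thm:main} thus holds for every real matrix $\Lap$ with zero row sums, a generality also allowed in \cite{xia}.
\end{remark}

\section{Consensus in Networks with Model 2}\label{sec:model2}

\subsection{Analysis of Model 2}

The consensus theorem of \cite{ye} for Model 2 is stated in terms of the graph. It needs the classical link between roots and Laplacian eigenvalues (see, e.g., \cite{ren}), for which we include the standard argument.

\begin{theorem}[\cite{ye}]\label{thm:model2}
Let $C$ satisfy Assumption~\ref{assm}, and let all weights be nonnegative. Every solution of \eqref{eq:model2} reaches consensus if and only if $\mathcal G$ has a directed spanning tree. In that case every $x_j(t)$ converges exponentially fast to \eqref{eq:limit}.
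\end{theorem}

\begin{proof}
Suppose that $\mathcal G$ has a root. We first check that $\re\lambda_i>0$ for $i\ge2$. If $\Lap v=\lambda v$ with $v\ne0$, then a row $m$ for which $|v_m|$ is largest gives $|\lambda-l_{mm}|\le l_{mm}$. So every nonzero eigenvalue has positive real part.

Now let $\Lap v=c\one$ with $v$ real. A row where $v$ is largest gives $c\ge0$, and a row where $v$ is smallest gives $c\le0$. Thus $c=0$, and every neighbour of a node where $v$ is largest is again such a node. Tracing a path back to the root shows that $v$ is largest at the root. Likewise $v$ is smallest there, so $v$ is constant. Hence $\ker\Lap^2=\ker\Lap=\operatorname{span}\{\one\}$, and the eigenvalue $0$ is simple.

The sufficiency proof of Theorem~\ref{thm:main} now applies, with \eqref{eq:error} replaced by
\[
\dot z_{i-1}=\big(C-(1+\lambda_i)I\big)z_{i-1}+\lambda_iz_i .
\]
The matrix $C-(1+\lambda_i)I$ is Hurwitz because $\re\mu_k\le1$ and $\re\lambda_i>0$.

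Conversely, suppose that $\mathcal G$ has no root. Every node is reachable from a strongly connected component with no incoming edges, so there are at least two such components. Start all members of one at $\zeta_1$ and all members of another at $0$. Both groups keep these opinions, so consensus is not reached.
\end{proof}

\subsection{Discussion of the Proofs}

The proof in \cite{ye} determines the spectral structure of the whole $nd$-dimensional system. For necessity it then separates unstable eigenvalues, additional zero eigenvalues with or without Jordan blocks, and imaginary pairs. In Section~\ref{sec:model1}, the inequality $|\sigma(t)|\ge|\sigma(0)|$ covers all of these.

The argument of \cite{xia} projects the state isometrically off the consensus subspace and puts the reduced Laplacian in Jordan form. A Kronecker similarity then makes the projected system block triangular. The projection discards the consensus value, so a further argument is needed to find it. The argument of \cite{tuna} gives sufficiency and the common limiting trajectory. It starts from the spectral facts about connected graphs and a triangularising basis adapted to $\one$ and $\gamma$, and it transforms back at the end.

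The recursion \eqref{eq:u} replaces these constructions. The vectors $u_i$ are explicit and need not be linearly independent, because nothing is transformed back: $y_1$ is already the opinion of interest. The last vector is $\gamma$, so its existence and the limit formula come out of the same calculation. Repeated or defective eigenvalues need no separate treatment, and stability is only ever checked in dimension at most $d$. We share with \cite{xia} the observation about the eigenvalues on $H$, which we use only for necessity.

\section{An Example}\label{sec:example}

The chain can be computed by hand for three individuals on a directed cycle who discuss two topics. For $a>0$, let
\[
\Lap=a\begin{bmatrix}1&-1&0\\0&1&-1\\-4&0&4\end{bmatrix},\qquad
C=\begin{bmatrix}0&1\\1&0\end{bmatrix}.
\]
Here $\lambda_2=\lambda_3=3a$, and $\Lap$ is not diagonalisable. Also $\mu_1=1$, $\mu_2=-1$ and $P=\frac12\one\one^\top$. For $j=1$, the recursion \eqref{eq:u} gives
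\[
y_1=x_1,\qquad y_2=\tfrac13(2x_1+x_2),\qquad y_3=\tfrac19(4x_1+4x_2+x_3).
\]
Both links have the matrix $(1-3a)C-I$, with eigenvalues $-3a$ and $3a-2$. For $a<2/3$, all opinions therefore converge to $Py_3(0)$. For $a\ge2/3$, the scalar $\sigma=[1,\,-1]\,(2x_1-x_2-x_3)$ satisfies $\dot\sigma=(3a-2)\sigma$, and consensus fails whenever $\sigma(0)\ne0$.

\section{Conclusions}\label{sec:conclusions}

For a fixed network with no stubborn individuals and a common logic matrix satisfying Assumption~\ref{assm}, we have derived the consensus theorem of \cite{ye} from a chain of $d$-dimensional systems and one scalar equation. The chain also gives the limit and exponential convergence, and it applies to both models. We have not treated the results of \cite{ye} on stubborn individuals. With unequal stubbornness, or with different logic matrices, the sums $Xu_i$ do not in general satisfy \eqref{eq:chain}.

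\end{document}
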